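\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\gk}{\gamma_k}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for a Numerical Method for Controlled Sweeping Processes with Nonsmooth Sweeping Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of Nour and Zeidan \cite{NZ} for the exponential penalty method, in which the sweeping set is defined by finitely many smooth inequalities, is given a short and self-contained proof. The penalty term is treated as a normal vector whose multipliers satisfy complementary slackness up to a small error. A single Gronwall estimate then controls both the penalization and the discretization of the controls. The orders of convergence are preserved, and the hypothesis that each constraint define a compact set with connected boundary is removed.
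\end{abstract}

\section{Introduction}

A \emph{sweeping process} describes a state that is kept inside a set $C$ by a reaction normal to $C$. The model is due to Moreau \cite{Moreau}. Since the reaction is a discontinuous, set-valued function of the state, the usual methods of optimal control do not apply to it directly.

De Pinho, Ferreira and Smirnov \cite{PFS1} proposed replacing the reaction by the gradient of an \emph{exponential penalty}. This device has been used to derive necessary optimality conditions in increasing generality, see, e.g., \cite{CZ,PFS3,NZpmp,ZNS}. It also gives a numerical method for a Mayer problem $(P)$ over a sweeping process: one solves the penalized problem over piecewise constant controls. Convergence was proved in \cite{PFS2} for smooth convex $C$, and in \cite{NZsmooth} for smooth nonconvex $C$. The result that concerns us is \cite[Theorem 5.1]{NZ}, where $C$ is the intersection of finitely many sets $C_i=\{\psi_i\le0\}$ and may have corners. Nour \cite{Nour} has recently extended it to moving sets.

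The proof in \cite{NZ} smooths the function $\max_i\psi_i$, studies two families of inner approximations of $C$, and imports from \cite{NZpmp} a pointwise bound on the penalty term. It then passes from an optimal trajectory to a discretized one in two steps, the second of which compares \emph{two penalized} trajectories. That step needs a one-sided Lipschitz estimate, uniform in the penalty parameter. The estimate is drawn from \cite{NZsmooth}, and it rests on the quasiconvexity of the boundary of each $C_i$ and on uniformly bi-Lipschitz projections between level sets. The proof in \cite{Nour} follows the same route.

Our aim is to prove the theorem without this geometry. Two observations suffice. First, the constraint qualification, written as one homogeneous inequality, shows that the penalty term satisfies the proximal normal inequality of $C$ \emph{itself} up to a small error (Lemma \ref{lem:main}). Second, this allows a penalized trajectory to be compared \emph{directly} with a sweeping trajectory driven by a different control (Proposition \ref{prop:compare}), so that two penalized trajectories are never compared. The well-posedness of the sweeping process and the existence of an optimal solution are obtained along the way, and no result on sweeping processes is assumed.

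Several ingredients are borrowed, although we prove them here. The invariance of sublevel sets of the penalty, and the shift of the initial point, come from \cite{NZpmp}. The energy estimate is the usual one for gradient flows; compare \cite{PFS1,ZNS} for one constraint. Taylor's formula, a bound on $se^{-\gamma s}$ and Gronwall's lemma are already combined, for equal controls, in \cite[Proposition 4.2]{NZ}. Subtracting the primitive of the forcing term is a standard device for the Skorokhod problem \cite{LS,Tanaka}, and averaging velocities over a mesh is standard for differential inclusions \cite{DF}. The passage to the limit is the customary one, as in \cite[Theorem 2.2]{PFS3}.

Section \ref{sec:not} fixes the notation and states $(P)$. Section \ref{sec:hyp} gives the hypotheses and two lemmas. Section \ref{sec:key} contains three propositions on trajectories, from which the convergence theorem is deduced in Section \ref{sec:alg}. Section \ref{sec:ex} illustrates the scope of the proof, and Section \ref{sec:con} concludes.

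\section{Basic Notations and Statement of $(P)$}\label{sec:not}

\subsection{Basic Notations and Classical Facts}

The Euclidean norm is $\|\cdot\|$, and the uniform norm on $[0,T]$ is $\|\cdot\|_\infty$. Let $\psi_1,\dots,\psi_r\colon\R^n\to\R$ be $\mathcal C^{1,1}$, that is, differentiable with locally Lipschitz gradients. Set
\[
C:=\{x:\psi_i(x)\le0,\ i=1,\dots,r\},\qquad \I_x:=\{i:\psi_i(x)=0\}.
\]
The Clarke normal and tangent cones $N_C(x)$ and $T_C(x)$ at $x\in C$ are polar to each other. Besides textbook facts on differential equations and weak convergence, we use two classical results.

\begin{itemize}
\item \emph{Normal cone formula} \cite[Theorem 2.4.7, Corollary 2]{Clarke}. If $x\in C$ and no convex combination of the vectors $\nabla\psi_i(x)$, $i\in\I_x$, is zero, then
\begin{equation}\label{cone}
N_C(x)=\Big\{\sum_{i\in\I_x}\lambda_i\nabla\psi_i(x):\lambda_i\ge0\Big\}.
\end{equation}
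\item \emph{Filippov's lemma} \cite{Filippov}. Let $U\subset\R^m$ be compact and let $G\colon[0,T]\times U\to\R^n$ be continuous. If $F$ is measurable and $F(t)\in G(t,U)$ a.e., then $F(t)=G(t,u(t))$ a.e.\ for some measurable $u\colon[0,T]\to U$.
\end{itemize}

\subsection{Statement of $(P)$}

Fix $T>0$, $x_0\in C$ and a nonempty set $U\subset\R^m$. Let $\U$ be the set of measurable functions on $[0,T]$ with values in $U$ a.e. A pair $(x,u)$ is \emph{admissible} if $u\in\U$, $x\colon[0,T]\to C$ is absolutely continuous, and
\[
(D)\qquad \dot x(t)\in f(x(t),u(t))-N_C(x(t))\ \text{ a.e.},\qquad x(0)=x_0.
\]
The problem is
\[
(P)\qquad\text{minimize } g(x(T))\text{ over the admissible pairs }(x,u).
\]

\section{Hypotheses and Preparatory Results}\label{sec:hyp}

\subsection{Hypotheses}

The following hypotheses, in which $M$, $\eta$ and $L_g$ are positive, are in force throughout.

\begin{description}
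\item[H1:] On $C\times U$, the map $f$ is continuous, bounded in norm by $M$, and $M$-Lipschitz in $x$.
\item[H2:] $U$ is compact, and $f(x,U)$ is convex for every $x\in C$.
\item[H3:] $C$ is compact, and for every $x\in C$, each convex combination of the vectors $\nabla\psi_i(x)$, $i\in\I_x$, has norm greater than $2\eta$.
\item[H4:] The restriction of $g$ to $C$ is $L_g$-Lipschitz.
\end{description}

They follow from the hypotheses of \cite{NZ}, which also require each $C_i=\{\psi_i\le0\}$ to be compact, with connected boundary if $n>1$ and convex if $n=1$.

Let $2M_\psi>0$ be a Lipschitz constant for all the $\nabla\psi_i$ on the convex hull of $C$. Let $(\gk)$ and $(\sigma_k)$ be positive sequences such that
\begin{equation}\label{param}
\gk\to\infty,\qquad \sigma_k\to0,\qquad \gk\sigma_k\to\infty.
\end{equation}
This includes the choice made in \cite{NZ}, where $\gk>2M/\eta$ and
\begin{equation}\label{sigma}
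\sigma_k=\frac{rM_\psi}{2\eta^2\gk}\,\ln\frac{r\eta\gk}{2M}.
\end{equation}
Put
\[
\Phi_k(x):=\sum_{i=1}^r e^{\gk\psi_i(x)},\qquad \delta_k:=\frac{\ln\gk}{\gk}.
\]
The initial points are those of \cite{NZ}. If $x_0$ is interior to $C$, then $x_0^k:=x_0$. Otherwise,
\[
x_0^k:=x_0+\sigma_k\frac{d}{\|d\|},\qquad d:=\sum_{i\in\I_{x_0}}p_i,
\]
where $p_i$ is the projection of $-\nabla\psi_i(x_0)$ onto $T_C(x_0)$.

\subsection{Preparatory Results}

For $x\in C$ and $\delta\ge0$, we call $\lambda\in[0,\infty)^r$ \emph{$\delta$-complementary} at $x$ if
\begin{equation}\label{compl}
\lambda_i|\psi_i(x)|\le\delta(1+\lambda_i),\qquad i=1,\dots,r.
\end{equation}
There are two cases of interest.

\begin{itemize}
\item By \eqref{cone}, $N_C(x)$ consists of the vectors $\sum_i\lambda_i\nabla\psi_i(x)$ for which $\lambda$ is $0$-complementary at $x$.
\item We have $\nabla\Phi_k(x)=\sum_i\lambda_i\nabla\psi_i(x)$ with $\lambda_i=\gk e^{\gk\psi_i(x)}$, and this $\lambda$ is $\delta_k$-complementary at $x$ when $\gk\ge e$. Indeed, let $s=|\psi_i(x)|$. If $s\le\delta_k$, then $\lambda_is\le\delta_k\lambda_i$. If $s>\delta_k$, then $\lambda_is=\gk se^{-\gk s}\le\gk\delta_ke^{-\gk\delta_k}=\delta_k$, because $te^{-t}$ decreases for $t\ge1$.
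\end{itemize}

The next lemma treats both cases at once.

\begin{lemma}\label{lem:main}
There is $A>0$ with the following property. If $x\in C$, $0\le\delta\le1/A$, and $\lambda$ is $\delta$-complementary at $x$, then $v:=\sum_i\lambda_i\nabla\psi_i(x)$ satisfies
\begin{align}
\sum_{i=1}^r(1+\lambda_i)&\le A(1+\|v\|),\label{mult}\\
\ip{v}{y-x}&\le A(1+\|v\|)\big(\delta+M_\psi\|y-x\|^2\big),\qquad\forall y\in C.\label{prox}
\end{align}
\end{lemma}

\begin{proof}
By (H3), the continuous function
\[
(x,\theta)\longmapsto\Big\|\sum_i\theta_i\nabla\psi_i(x)\Big\|+\sum_i\theta_i|\psi_i(x)|
\]
has no zero on the compact set $C\times\{\theta\ge0:\sum_i\theta_i=1\}$. Let $\mu>0$ be its minimum there, and let $A:=2\max\{r,1/\mu\}$. Write $\Lambda:=\sum_i\lambda_i$. Homogeneity, \eqref{compl} and $\delta\le\mu/2$ give
\[
\mu\Lambda\le\|v\|+\sum_i\lambda_i|\psi_i(x)|\le\|v\|+\frac\mu2(r+\Lambda).
\]
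Thus $r+\Lambda\le2r+2\|v\|/\mu$, which implies \eqref{mult}.

For $y\in C$, Taylor's formula gives $\ip{\nabla\psi_i(x)}{y-x}\le\psi_i(y)-\psi_i(x)+M_\psi\|y-x\|^2$. Since $\psi_i(y)\le0$, it follows from \eqref{compl} that
\[
\lambda_i\ip{\nabla\psi_i(x)}{y-x}\le(1+\lambda_i)\big(\delta+M_\psi\|y-x\|^2\big).
\]
Summing over $i$ and using \eqref{mult}, we obtain \eqref{prox}.
\end{proof}

\begin{lemma}\label{lem:init}
The points $x_0^k$ are well defined, and $\Phi_k(x_0^k)\to0$.
\end{lemma}

\begin{proof}
If $x_0$ is interior to $C$, then $\I_{x_0}=\emptyset$, since an active $\psi_i$ would have a local maximum, hence a zero gradient, at $x_0$. Otherwise $\I_{x_0}\ne\emptyset$. For $i\in\I_{x_0}$, the polarity of $N_C(x_0)$ and $T_C(x_0)$ gives
\[
\ip{\nabla\psi_i(x_0)}{d}\le\ip{\nabla\psi_i(x_0)}{p_i}=-\|p_i\|^2<0.
\]
The last inequality holds because $p_i=0$ would mean $-\nabla\psi_i(x_0)\in N_C(x_0)$, contrary to \eqref{cone} and (H3). In particular, $d\ne0$.

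In both cases there is $b>0$ such that $\psi_i(x_0^k)\le-b\sigma_k$ for all $i$ and all large $k$. This follows from differentiability for $i\in\I_{x_0}$, and from continuity for the other indices. Hence $\Phi_k(x_0^k)\le re^{-b\gk\sigma_k}\to0$.
\end{proof}

We fix $k_0$ such that, for all $k\ge k_0$,
\[
\gk\ge e,\qquad\delta_k\le1/A,\qquad\gk>A(1+M),\qquad\Phi_k(x_0^k)<1,
\]
and for these $k$ we set $\rho_k:=\sigma_k+\sqrt{\delta_k}$. Note that $\rho_k\to0$.

\section{Key Results}\label{sec:key}

The penalized dynamic is
\[
(D_{\gk})\qquad\dot x(t)=f(x(t),u(t))-\nabla\Phi_k(x(t))\ \text{ a.e.},\qquad x(0)=x_0^k.
\]
This is the system (15), equivalently (16), of \cite{NZ}. We often omit the argument $t$.

\begin{proposition}\label{prop:energy}
For $k\ge k_0$ and $u\in\U$, the system $(D_{\gk})$ has a unique solution $x$ on $[0,T]$. It takes its values in $C$, and
\begin{equation}\label{energy}
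\int_0^T\|\nabla\Phi_k(x)\|^2\,dt\le2+M^2T.
\end{equation}
\end{proposition}

\begin{proof}
The open set $\Omega:=\{\Phi_k<1\}$ contains $x_0^k$ and is contained in $C$. By (H1), there is a unique maximal solution $x$ in $\Omega$. With $\varphi:=\Phi_k(x)$ and $v:=\nabla\Phi_k(x)$, we have a.e.
\begin{equation}\label{phi}
\dot\varphi=\ip{v}{f(x,u)-v}\le M\|v\|-\|v\|^2\le\tfrac12\big(M^2-\|v\|^2\big).
\end{equation}
By \eqref{mult}, $\gk\varphi\le A(1+\|v\|)$. So wherever $\varphi\ge A(1+M)/\gk$, we have $\|v\|\ge M$ and hence $\dot\varphi\le0$ a.e. Therefore
\[
\varphi\le\max\{\varphi(0),\,A(1+M)/\gk\}<1.
\]
Thus $x$ stays in a compact subset of $\Omega$, and so it is defined on all of $[0,T]$. Integrating \eqref{phi} and using $0<\varphi<1$ gives \eqref{energy}.
\end{proof}

For an integer $N\ge1$, put $h:=T/N$. Let $\U^N$ be the set of controls in $\U$ that are constant on each interval $J_j:=[(j-1)h,jh)$, $j=1,\dots,N$. The following proposition estimates both errors of the method.

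\begin{proposition}\label{prop:compare}
There is $K>0$ such that the following hold for every admissible pair $(y,u)$, every $k\ge k_0$ and every $N\ge1$.
\begin{enumerate}
\item[(i)] The solution $x$ of $(D_{\gk})$ with control $u$ satisfies $\|x-y\|_\infty\le K\rho_k$.
\item[(ii)] For some $w\in\U^N$, the solution $x$ of $(D_{\gk})$ with control $w$ satisfies
\[
\|x-y\|_\infty\le K\big(\rho_k+N^{-1/2}\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\zeta:=f(y,u)-\dot y$, so that $\zeta\in N_C(y)$ a.e. If $y$ is differentiable at $t\in(0,T)$ and $i\in\I_{y(t)}$, then $\psi_i\circ y$ has a maximum at $t$, and so $\ip{\nabla\psi_i(y(t))}{\dot y(t)}=0$. By \eqref{cone}, $\zeta$ and $\dot y$ are therefore orthogonal a.e. Their sum is $f(y,u)$, whence
\begin{equation}\label{speed}
\|\zeta\|\le M\quad\text{and}\quad\|\dot y\|\le M\quad\text{a.e.}
\end{equation}

Now let $x$ solve $(D_{\gk})$ with an arbitrary control $w\in\U$, and let $v:=\nabla\Phi_k(x)$. Define
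\[
W(t):=\int_0^t\big(f(y,w)-f(y,u)\big)\,ds,\qquad\omega:=\|W\|_\infty,
\]
\[
z:=x-y-W,\qquad E:=\|z\|^2+\delta_k+\omega.
\]
Since $\omega\le2MT$, we have $\|x-y\|^2\le2\|z\|^2+2\omega^2\le cE$ with $c:=2+4MT$. Also, $\dot z=f(x,w)-f(y,w)-v+\zeta$. Applying \eqref{prox} to $v$ at $x$ with $\delta=\delta_k$, and to $\zeta$ at $y$ with $\delta=0$, we find that a.e.
\begin{align*}
\tfrac12\dot E&=\ip{z}{f(x,w)-f(y,w)}+\ip{v}{y-x}+\ip{\zeta}{x-y}+\ip{v-\zeta}{W}\\
&\le cME+A(1+\|v\|)(1+cM_\psi)E+A(1+M)cM_\psi E+(\|v\|+M)E\\
&\le K_1(1+\|v\|)E,
\end{align*}
where $K_1$ depends only on $A$, $M$, $M_\psi$ and $T$. By \eqref{energy}, $\int_0^T\|v\|\,dt\le\sqrt{T(2+M^2T)}$. As $E(0)\le\sigma_k^2+\delta_k+\omega$, Gronwall's lemma yields
\begin{equation}\label{stab}
\|x-y\|_\infty\le K_2\big(\rho_k+\sqrt\omega\big),
\end{equation}
where $K_2$ depends only on the same four constants. Taking $w=u$ gives $\omega=0$ and proves (i).

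For (ii), put $y_j:=y((j-1)h)$. The set $f(y_j,U)$ is compact and convex, so there is $w_j\in U$ with
\[
f(y_j,w_j)=\frac1h\int_{J_j}f(y_j,u(s))\,ds.
\]
Let $w:=w_j$ on $J_j$. By \eqref{speed}, $\|y-y_j\|\le Mh$ on $J_j$. Hence, by (H1), the increment of $W$ over each whole interval $J_j$ has norm at most $2M^2h^2$. Over part of an interval, it has norm at most $2Mh$. Thus $\omega\le2M(MT+1)h$, and (ii) follows from \eqref{stab}.
\end{proof}

It remains to identify the limits of penalized trajectories.

\begin{proposition}\label{prop:limit}
Let $k_0\le k_j\to\infty$, and let $x_j$ solve $(D_{\gamma_{k_j}})$ with a control $u_j\in\U$. Then there is an admissible pair $(x,u)$ such that a subsequence of $(x_j)$ converges uniformly to $x$. Moreover, $(D)$ has exactly one solution for each control in $\U$.
\end{proposition}

\begin{proof}
Let $\lambda^j_i:=\gamma_{k_j}e^{\gamma_{k_j}\psi_i(x_j)}$. By \eqref{energy} and \eqref{mult}, the sequences $(\dot x_j)_j$ and $(\lambda_i^j)_j$ are bounded in $L^2$. By the Arzel\`a--Ascoli theorem and weak compactness, we may assume that $x_j$ converges uniformly to some $x\colon[0,T]\to C$, and that $\lambda_i^j\rightharpoonup\lambda_i\ge0$ and $f(x_j,u_j)\rightharpoonup F$ weakly in $L^2$. Passing to the limit in the integrated forms of $(D_{\gamma_{k_j}})$ and of \eqref{compl}, we obtain
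\[
x(t)=x_0+\int_0^t\Big(F-\sum_i\lambda_i\nabla\psi_i(x)\Big)ds,\qquad\int_0^T\lambda_i|\psi_i(x)|\,dt=0\quad(1\le i\le r).
\]
So $\lambda(t)$ is $0$-complementary at $x(t)$ for a.e.\ $t$, and $\dot x\in F-N_C(x)$ a.e.

By (H1), $F$ is also the weak limit of $f(x,u_j)$. By (H2), the $L^2$ selections of $t\mapsto f(x(t),U)$ form a closed convex set, which is weakly closed and thus contains $F$. Filippov's lemma gives $u\in\U$ with $F=f(x,u)$ a.e., and $(x,u)$ is admissible.

If all the $u_j$ equal a given control $u$, then $F=f(x,u)$ for that control, so $(D)$ has a solution for it. By Proposition \ref{prop:compare}(i), every such solution is the limit of $(x_j)$, which proves uniqueness.
\end{proof}

\section{Numerical Algorithm}\label{sec:alg}

For $k\ge k_0$ and $N\ge1$, the algorithm of \cite{NZ} solves the finite-dimensional problem
\[
(P^N_{\gk})\qquad\text{minimize }g(x(T))\text{ over the solutions $x$ of $(D_{\gk})$ with control in }\U^N.
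\]
These solutions stay in $C$. On $C\times U$, the right-hand side of $(D_{\gk})$ is continuous, and Lipschitz in $x$ uniformly in $u$. Hence $x(T)$ depends continuously on the $N$ control values, and the minimum is attained because $U^N$ is compact.

Let $(\hat x^N_{\gk},\hat u^N_{\gk})$ be any minimizer, and let $\tilde x^N_{\gk}$ be the solution of $(D)$ with control $\hat u^N_{\gk}$. We can now prove \cite[Theorem 5.1]{NZ}.

\begin{theorem}\label{thm}
Under \textnormal{(H1)--(H4)}, the problem $(P)$ has an optimal solution $(\bar x,\bar u)$. For every $\e>0$ there are $k_\e$ and $N_\e$ such that, for all $k\ge k_\e$ and all $N\ge N_\e$,
\begin{gather*}
g(\bar x(T))\le g(\tilde x^N_{\gk}(T))\le g(\bar x(T))+\e,\\
g(\bar x(T))-\frac\e3\le g(\hat x^N_{\gk}(T))\le g(\bar x(T))+\frac{2\e}3.
\end{gather*}
Furthermore, every sequence of pairs $(k,N)$ with $k\to\infty$ and $N\to\infty$ has a subsequence along which $\hat x^N_{\gk}$ and $\tilde x^N_{\gk}$ converge uniformly to the same optimal trajectory of $(P)$.
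\end{theorem}

\begin{proof}
Let $V$ be the infimum of $(P)$. It is finite, since admissible pairs exist and $g$ is bounded on $C$. Put $a_k:=KL_g\rho_k$ and $b_N:=KL_gN^{-1/2}$. Part (i) of Proposition \ref{prop:compare} gives
\begin{equation}\label{close}
\|\hat x^N_{\gk}-\tilde x^N_{\gk}\|_\infty\le K\rho_k.
\end{equation}
Part (ii) and the minimality of $\hat x^N_{\gk}$ give $g(\hat x^N_{\gk}(T))\le g(y(T))+a_k+b_N$ for every admissible pair $(y,u)$. Consequently,
\begin{equation}\label{chain}
V\le g(\tilde x^N_{\gk}(T))\le g(\hat x^N_{\gk}(T))+a_k\le V+2a_k+b_N.
\end{equation}

Take any sequence of pairs $(k,N)$ with $k\to\infty$ and $N\to\infty$. By Proposition \ref{prop:limit}, there is an admissible pair $(\hat x,\hat u)$ such that $\hat x^N_{\gk}\to\hat x$ uniformly along a subsequence. By \eqref{close}, $\tilde x^N_{\gk}$ has the same limit, and by \eqref{chain}, $g(\hat x(T))=V$. Thus $(\hat x,\hat u)$ is optimal. This proves the first and last assertions.

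Finally, choose $k_\e\ge k_0$ and $N_\e$ so that $a_k\le\e/3$ for $k\ge k_\e$ and $b_N\le\e/3$ for $N\ge N_\e$. Since $V=g(\bar x(T))$, the four inequalities follow from \eqref{chain}.
\end{proof}

With the choice \eqref{sigma}, inequality \eqref{chain} shows that both costs differ from the minimum of $(P)$ by
\[
O\bigg(\sqrt{\frac{\ln\gk}{\gk}}+\frac1{\sqrt N}\bigg),
\]
with no relation imposed between $k$ and $N$. These are the orders given by \cite[Propositions 4.2 and 4.3]{NZ}. As in that paper, the theorem concerns exact minimizers of $(P^N_{\gk})$.

\section{Examples}\label{sec:ex}

\subsection{Additional sweeping sets}

The cube $[-1,1]^n$, described by the affine functions $\pm x_i-1$, satisfies (H3) because its active gradients are orthonormal. So does the planar annulus described by $\psi_1(x)=(\|x\|^2-1)(\|x\|^2-4)$, whose gradient has norm $6$ or $12$ on the boundary. Neither description satisfies the hypotheses of \cite{NZ}. In the first the sets $C_i$ are unbounded, and in the second the boundary of $C_1$ is disconnected.

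\subsection{Unbounded penalty multipliers}

This example explains why we use the integral bound \eqref{energy} rather than a pointwise one. In $\R^2$, take
\[
r=1,\qquad\psi_1(x)=\|x\|^2-25,\qquad f(x,u)=u,\qquad x_0=(5,0),
\]
with $U$ the closed unit disc and $g$ any Lipschitz function. The hypotheses of \cite{NZ} hold with $M=M_\psi=1$ and $\eta=4$. Formula \eqref{sigma} gives $\sigma_k=\ln(2\gk)/(32\gk)$ and $x_0^k=(5-\sigma_k,0)$. Hence $\psi_1(x_0^k)\ge-10\sigma_k$, and
\[
\gk e^{\gk\psi_1(x_0^k)}\ge\gk(2\gk)^{-5/16}\longrightarrow\infty.
\]
So, with \eqref{sigma} as printed, the bound $2M/\eta$ on the multipliers asserted in \cite[Lemma 3.1 and Proposition 4.1]{NZ} fails at $t=0$. This appears to be a misprint, since the corresponding formula in \cite[Equation (6)]{NZpmp} has an upper bound for the $\|\nabla\psi_i\|$ in place of $M_\psi$. Both versions satisfy \eqref{param}, so Theorem \ref{thm} covers both.

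\section{Conclusions}\label{sec:con}

The convergence of the exponential penalty method follows from the approximate complementarity condition \eqref{compl}. Combined with the constraint qualification, this condition bounds the multipliers and gives the normal inequality \eqref{prox}. One energy estimate, one Gronwall estimate and one passage to the limit then prove the theorem of Nour and Zeidan, under weaker hypotheses on the sweeping set. We do not claim that the orders of convergence are optimal, and we have not treated the moving sets of \cite{Nour}.

\end{document}
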